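# Taking Turns Removes the Exponential Cost of Many Players: Approximate Bayesian Nash Equilibria in Games With Small Influences

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret planners for Bayesian games return correlated equilibria, which independent agents cannot execute directly. We show that a leader–follower order of play can replace the correlation device in large games. Consider $N$ vehicles with independent private types, at most $K$ each, such that no vehicle can change another's utility by more than $c/N$. Fix $c$, the accuracy $\varepsilon$, and the numbers of actions and stages, and let $N$ be large. If actions are observed and only a sufficiently small constant fraction of the vehicles move at once, an $\varepsilon$-Bayesian Nash equilibrium can be computed with $O(NK\log NK)$ utility queries. It needs no mediator, messages, or shared randomness during play, and it survives arbitrary behavior by a constant times $\sqrt N$ vehicles. If all vehicles move at once, the same class of games needs $2^{\Omega(N)}$ queries for small constant $\varepsilon$. We also prove that the influence bound cannot be dropped and that the dependence on $1/\varepsilon$ cannot be polynomial.

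**Index Terms:** Bayesian games, large games, leader–follower play, no-regret learning, query complexity.

## I. Introduction

A game-theoretic planner needs an equilibrium that can be both computed and played. With many agents these requirements conflict. Approximate correlated equilibria can be found with polynomially many utility queries, but playing them requires a device that privately coordinates the agents. Approximate Nash equilibria require no device, but finding them takes exponentially many queries in general [2]–[4].

Huang, Li, Shen, and Ma [1] meet this conflict in a multi-stage Bayesian game of driving. They identify the Bayesian Nash equilibrium as the desirable outcome and compute a Bayesian coarse correlated equilibrium (Bayes-CCE) [5] in its place. They then propose two ways to execute it. In the *marginal implementation*, each vehicle uses its own marginal. In the *accurate implementation*, the vehicles form a leader–follower chain, and each conditions on its predecessors. Neither inherits the incentive guarantee. Marginals need not form an equilibrium, and a follower has information that the Bayes-CCE inequalities do not cover.

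This raises a question about the order of play itself: can leaders and followers reach a true equilibrium, with no device, at a cost comparable to that of no-regret learning? Taking turns might seem to make matters worse, since the last follower has exponentially many information sets. We show that in large games it removes the exponential cost. The contributions are as follows.

- **A near-linear solver (Theorem 1).** Suppose that types are independent, individual influences are at most $c/N$, and at most a small constant fraction of the vehicles move together. For fixed $c$, accuracy, and numbers of actions and stages, and for large $N$, we compute an approximate Bayesian Nash equilibrium with $O(NK\log NK)$ queries. No symmetry, potential, or monotonicity is assumed.
- **An exponential separation (Theorem 2).** For small $\varepsilon$, if the number of vehicles moving together exceeds a constant times $\varepsilon N/c$, the cost is exponential in that number.
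- **Limits of taking turns (Theorem 3).** Even in a full leader–follower chain, constant accuracy needs $2^{\Omega(\sqrt N)}$ queries when influences are unrestricted. With $c=1$ and $N\ge1/\varepsilon$, accuracy $\varepsilon$ needs $2^{\Omega(1/\sqrt\varepsilon)}$ queries.

The equilibrium is one of the game in which vehicles take turns, and it does not reproduce a prescribed Bayes-CCE. The influence bound suits population effects such as congestion, rather than the close-range collision costs in [1]. The constants are far too large for practical use, so these are results about complexity.

## II. Related Works

### A. Equilibria in Large Games

Kalai [6] showed that equilibria of large semi-anonymous games survive changes in the order of play. Azrieli and Shmaya [7] proved that games with small influences have pure approximate equilibria, and Gradwohl and Reingold [8] studied tolerance to faulty players. These results give no efficient solver. Kearns, Pai, Roth, and Ullman [9] compute correlated equilibria of large games through a mediator. Without one, Goldberg, Marmolejo-Cossío, and Wu [10] reach accuracy about $1/8$ for simultaneous binary-action games with $c=1$.

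Exponential query lower bounds for simultaneous games appear in [3], [4], and lower bounds for Lipschitz games in [11]. Theorem 2 follows the hidden-path method of Hirsch, Papadimitriou, and Vavasis [12] used in this literature. Its fixed-point-free map is in the spirit of Lin and Sternfeld [13], and its hiding argument is standard in optimization [14].

### B. No-Regret Learning

Our solver uses the multi-scale learner of Peng and Rubinstein [15] and Dagan, Daskalakis, Fishelson, and Golowich [16]. The telescoping argument in Lemma 2 is theirs. Peng and Rubinstein [17] run one such learner per type to obtain correlated equilibria of Bayesian games. The new step here is to tie the learner's time scales to the order of play, so that its correlation can be made public gradually without harming incentives.

### C. Playing Without a Mediator

Classical protocols replace a mediator by private messages [18]. Public randomness can be produced by jointly controlled lotteries [19] or collective coin flipping [20]. Our lottery is a variant of these, close to the biased-coin lotteries of [21]. A public coin tossed before simultaneous play only selects among Nash equilibria, so the timing of the tosses is essential.

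## III. Problem Statement

There are $N$ vehicles. Vehicle $i$ has a private type $t_i\in T_i$, where $|T_i|\le K$, drawn from a known prior $p_i$. In each of $H$ stages it selects an action from $[A]=\{1,\dots,A\}$, where $A\ge2$. All types share this action set. Write $z_i=(t_i,a_i^1,\dots,a_i^H)$. The utility $u_i(z)\in[0,1]$ depends on the whole outcome $z=(z_1,\dots,z_N)$.

**Assumption 1.** The types are independent. There is $c\ge1$ such that, for all $j\ne i$, changing $z_j$ alone changes $u_i$ by at most $c/N$.

**Definition 1 (Schedule).** A schedule partitions the vehicles into consecutive intervals, called *waves*. In each stage the waves move in order, and the members of a wave move simultaneously. A vehicle observes its own type and all actions of earlier waves and stages. The *width* is the size of the largest wave.

Width $N$ is the timing of the marginal implementation in [1], and width $1$ is the leader–follower chain. A strategy $\sigma_i$ maps observations to mixed actions. Vehicles randomize independently. Let $U_i(\sigma\mid t)$ be the expected utility of vehicle $i$ given $t_i=t$.

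**Definition 2 ($(\varepsilon,m)$-equilibrium).** A profile $\sigma$ is an $(\varepsilon,m)$-equilibrium if, for every set $F$ of at most $m$ vehicles, every $i\notin F$, every $t\in T_i$, and all strategies $\sigma'_F,\sigma'_i$,

$$U_i(\sigma'_i,\sigma'_F,\sigma_{-(F\cup\{i\})}\mid t)\le U_i(\sigma'_F,\sigma_{-F}\mid t)+\varepsilon .$$

For $m=0$ this is an $\varepsilon$-Bayesian Nash equilibrium for every type. Larger $m$ limits the use of empty threats, because the prescribed behavior must remain nearly optimal when any $m$ vehicles deviate. The guarantee is in expectation and is not required at every history.

A *solver* is a randomized procedure that queries utilities at outcomes of its choice and returns a profile. In the upper bound, a query returns one vehicle's utility, and all queries precede the play. In the lower bounds, a query returns all utilities, and the strategies may also query during play. The cost then counts the queries made in preparation and in one play.

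## IV. Proposed Approach

The solver builds a forecast indexed by a string of random digits. The digits become public one at a time, and each vehicle responds to those already revealed. Only a few digits can be valuable to a given vehicle, so a vehicle that moves at a random position in the string has little regret. Small influences ensure that seeing the actual actions adds little to seeing the digits.

We use two standard facts.

**Hedge** [22, Theorem 2.2]. Let $y_1,\dots,y_S\in[0,1]^A$ and $\beta=\sqrt{8\ln A/S}$. The distributions $x_n(a)\propto\exp(\beta\sum_{n'<n}y_{n'}(a))$ satisfy

$$\frac1S\sum_n\langle x_n,y_n\rangle\ge\max_a\frac1S\sum_ny_n(a)-\sqrt{\frac{\ln A}{2S}}. \tag{1}$$

**Bounded differences** [23, Sections 2.5 and 6.1]. Let $f_1,\dots,f_n$ be functions of independent variables. Suppose each changes by at most $b_j$ when the $j$th variable changes. Then

$$\mathbb E\max_l|f_l-\mathbb Ef_l|\le\Big(\tfrac12\ln(2n)\sum_jb_j^2\Big)^{1/2}. \tag{2}$$

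### A. A Gradually Revealed Signal

For $0<\varepsilon\le1$, put

$$\delta=\frac{\varepsilon}{21H},\qquad \kappa=\frac{\varepsilon^3}{10^6H^5c^2\ln(2A)},\qquad w=\lfloor\kappa N\rfloor . \tag{3}$$

Let $L$ and $S$ be the least powers of two with $L\ge4/\delta$ and $S\ge\delta^{-2}\ln(2A)$. Since $L<8/\delta$,

$$12H^2L\kappa c^2\ln(2A)\le\delta^2. \tag{4}$$

Suppose that the width is at most $w$. Merge consecutive waves greedily into blocks of size at least $w$, and add any remainder to the last block. This gives $M$ blocks with sizes in $[w,3w)$, so $4L+1\le M\le2/\kappa$.

The turn of one block in one stage is a *segment*. Number the segments $0,\dots,D-1$, where $D=HM$. Vehicle $i$ makes its $h$th move in segment $s(i,h)$, and its successive moves are $M$ segments apart.

Let $e(s)=\lfloor s/(2L)\rfloor$. The *signal* $\omega=(\ell,\tau)$ consists of offsets $\ell_0,\dots,\ell_{e(D)+1}\in[L]$ and digits $\tau\in[S]^D$. It is a string of $R$ bits, where $R$ is bounded by a polynomial in $1/\kappa$. For $s=2Le+j$ with $0\le j<2L$, define the *depth* $d_s$ by

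$$g_e=(e-2)L+\ell_e,\qquad d_s=\min\{g_e+j,\;g_{e+1}\}.$$

Vehicles in segment $s$ will use the prefix $\tau_{\le d_s}$, which is empty if $d_s\le0$.

**Lemma 1.** We have $d_{s+1}-d_s\in\{0,1\}$ and

$$(e(s)-2)L<d_s\le e(s)L .$$

The depth $d_s$ depends only on $\ell_{e(s)}$ and $\ell_{e(s)+1}$. If these are uniform, it takes each value with probability at most $2/L$.

*Proof.* Since $1\le g_{e+1}-g_e\le2L-1$, the depth climbs from $g_e$ in unit steps and reaches $g_{e+1}$ by $j=2L-1$. This gives the first two claims. Finally, $d_s=d$ requires $g_e+j=d$ or $g_{e+1}=d$, and each has probability at most $1/L$. ∎

In particular $d_0\le0$, and nonpositive depths occur only in the first $4L$ segments, all of which lie in stage 1. Call the vehicles in those segments *early*. There are at most $12Lw$ of them.

### B. Solver

Fix a vehicle $i$ and a type $t$, and omit them from the notation. The solver computes two tables.

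- For each sequence $\alpha$ of fewer than $H$ own actions and each digit prefix $\pi$, it computes a mixed action $x_\alpha(\pi)$.
- For each full string $\tau$, it computes values $Q(\tau;\alpha)\in[0,1]$. For a prefix $\pi$, let $Q(\pi;\alpha)$ be the average over its completions.

Write $Q(\pi;\alpha,\cdot)$ for the vector of values of the one-action extensions of $\alpha$.

**Learning.** For a prefix $\pi$ followed by a digit $n$, set

$$x_\alpha(\pi n)=(1-\delta)\,\mathrm{softmax}\Big(\beta\sum_{n'<n}Q(\pi n';\alpha,\cdot)\Big)+\frac\delta A\mathbf 1 . \tag{5}$$

**Simulation.** Given $\omega$, generate $z_j(\omega)$ independently for each vehicle $j$. Draw its type from $p_j$, and draw its $h$th action from its own table entry $x_\alpha(\tau_{\le d_{s(j,h)}})$, where $\alpha$ lists its earlier actions. At nonpositive depths the simulation uses the uniform action. For $\mathbf a\in[A]^H$, put

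$$\bar u(\omega;\mathbf a)=\mathbb E\,u_i\big((t,\mathbf a),z_{-i}(\omega)\big),$$

and let $\bar u(\tau;\mathbf a)$ be its average over uniform offsets.

**Backup.** For $\alpha$ of length $h-1$, set

$$Q(\tau;\alpha)=\sum_d\Pr[d_{s(i,h)}=d]\,\big\langle x_\alpha(\tau_{\le d}),Q(\tau;\alpha,\cdot)\big\rangle, \tag{6}$$

where the probability refers to uniform offsets.

**Algorithm 1** (failure probability $\rho$).

1. For each $\tau\in[S]^D$ in lexicographic order, do the following for all vehicles and types.
   - Compute $x_\alpha(\tau_{\le d})$ by (5), for all $\alpha$ and $1\le d\le D$.
   - Take $\lceil\delta^{-2}\ln(2NKA^HS^D/\rho)\rceil$ independent simulations with digits $\tau$ and uniform offsets, shared by all vehicles and types. For each $\mathbf a\in[A]^H$, let $Q(\tau;\mathbf a)$ be the sample mean of $u_i((t,\mathbf a),z_{-i})$.
   - Apply (6) for $h=H,\dots,2$.
2. Let $x_\emptyset(\emptyset)$ put mass $1-\delta$ on an action $a$ maximizing $Q(\emptyset;a)$ and spread mass $\delta$ uniformly. Apply (6) for $h=1$.

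The algorithm is well defined because (5) uses only lexicographically earlier strings. Apply Hoeffding's inequality conditionally on the earlier samples, and take a union bound. With probability at least $1-\rho$,

$$|Q(\tau;\mathbf a)-\bar u(\tau;\mathbf a)|\le\delta\quad\text{for all }i,t,\tau,\mathbf a. \tag{7}$$

From now on the tables are fixed and known to everyone.

**Lemma 2.** Fix $i,t,h$ and $\alpha\in[A]^{h-1}$, and let $s=s(i,h)$. Let $\omega$ be uniform, except that if $h\ge2$, arbitrary values may be assigned to offsets of index below $e(s)$ and to an initial run of at most $(e(s)-2)L$ digits. Then

$$\mathbb E\max_aQ(\tau_{\le d_{s+1}};\alpha,a)\le\mathbb E\big\langle x_\alpha(\tau_{\le d_s}),Q(\tau_{\le d_s};\alpha,\cdot)\big\rangle+3\delta .$$

*Proof.* By Lemma 1, the pair $(d_s,d_{s+1})$ has its unconditional law and is independent of the digits. No digit in position $d_s$ or later has been assigned.

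Put $V_d=\mathbb E\max_aQ(\tau_{\le d};\alpha,a)\in[0,1]$. By Jensen's inequality, $V_d$ is nondecreasing from the last assigned digit onward, and everywhere if none is assigned. The left side is therefore at most $\mathbb EV_{d_s+1}$.

Let $d\ge1$ be a possible value of $d_s$. Apply (1) to the $S$ extensions of each prefix of length $d-1$. The uniform part of (5) loses at most $\delta$, so

$$\mathbb E\langle x_\alpha(\tau_{\le d}),Q(\tau_{\le d};\alpha,\cdot)\rangle\ge V_{d-1}-2\delta .$$

If $d\le0$, then $h=1$, and the same bound follows from step 2 of Algorithm 1. Finally, summing over the range of $d_s$,

$$\mathbb E[V_{d_s+1}-V_{d_s-1}]\le\frac2L\sum_d(V_{d+1}-V_{d-1})\le\frac4L\le\delta. \qquad\blacksquare$$

### C. Reading the Signal From Observed Actions

**Prescribed strategy.** In segment $s$, a vehicle with earlier actions $\alpha$ plays its table entry $x_\alpha(\tau_{\le d_s})$. In segment $0$ the prefix is empty, so no signal is needed.

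No device supplies $\omega$. The actions of segment $s$ determine whatever is still missing from the offsets $\ell_0,\dots,\ell_{e(s+1)+1}$, and then from $\tau_{\le d_{s+1}}$. We say that these coordinates have been *drawn*. Each bit is drawn from the next $k$ moves of the segment, in vehicle order, where

$$\eta=\frac{\delta}{R(m+1)},\qquad k=\Big\lceil\frac{128}{\eta^2\delta}\ln\frac{2R}{\delta}\Big\rceil .$$

There is room for this if $Rk\le w$.

**Bayesian prediction.** For a move of vehicle $j$, let $X=1$ if its action is at most $A/2$, and $X=0$ otherwise. Weight each type $t_j$ by $p_j(t_j)$ times the prescribed probabilities of the vehicle's earlier actions. Let $q$ be the prescribed probability of $X=1$, averaged with the normalized weights. Everyone can compute $q$ from the public history. Every table entry has a uniform part of mass $\delta$, so $q\in[\delta/3,1-\delta/3]$.

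**Lottery.** Start from $P=1/2$. After each of the $k$ moves, update

$$P\leftarrow P+\eta P(1-P)(X-q).$$

The bit is $1$ if the final $P$ is at least $1/2$, and $0$ otherwise. For the analysis only, coordinates that are never drawn are filled in uniformly after the play.

Suppose that at most $m+1$ vehicles, called *free*, use arbitrary strategies, while all others comply. Let $\mathcal G_s$, for $s\ge-1$, be generated by the free vehicles' types and private random numbers and by all actions through segment $s$.

**Lemma 3.** Given $\mathcal G_s$, the undrawn coordinates of $\omega$ are within total variation distance $\delta$ of uniform.

*Proof.* Condition on the free vehicles' private data and on all actions before some move. The likelihood of these actions factors over the compliant vehicles, and types are independent. Hence a compliant mover's type has exactly the posterior used to define $q$. For such a move, $Y=X-q$ satisfies $\mathbb EY=0$ and $\mathbb EY^2\ge\delta/4$.

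Now condition on everything before the $k$ moves of one lottery. Compliant moves preserve the mean of $P$. There are at most $m+1$ other moves, and each changes $P$ by at most $\eta/4$. The final $P$ therefore has mean within $\delta/(4R)$ of $1/2$.

One move multiplies $\varphi=\sqrt{P(1-P)}$ by $\sqrt{bb'}$, where $b=1+\eta(1-P)Y$ and $b'=1-\eta PY$ lie in $(0,2)$. We have

$$\sqrt{bb'}=\frac{b+b'}2-\frac{(b-b')^2}{2(\sqrt b+\sqrt{b'})^2}\le1+\frac{\eta(1-2P)Y}2-\frac{\eta^2Y^2}{16}.$$

This factor has mean at most $1-\eta^2\delta/64$ for a compliant move, and it never exceeds $1+\eta/2$. Since $k\ge2(m+1)$ and $(m+1)\eta\le1$, the final value satisfies

$$\mathbb E\varphi\le e^{-\eta^2\delta k/128}\le\delta/(2R).$$

Rounding $P$ changes it by at most $\varphi$. Thus each bit, given the past, equals $1$ with probability within $\delta/R$ of $1/2$. Couple the at most $R$ remaining bits with fair bits, one after another. ∎

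### D. Equilibrium Guarantee

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, $0<\varepsilon\le1$, and $0<\rho\le1/2$. Let $\kappa$ be given by (3). Suppose that the width is at most $\kappa N$ and that $N\ge\kappa^{-C}(m+1)^2$. Then, with probability at least $1-\rho$ over the samples of Algorithm 1, the prescribed profile is an $(\varepsilon,m)$-equilibrium. The algorithm uses at most

$$\kappa^{-CH/\kappa}\,NK\log(NK/\rho)$$

queries. The same bound holds for the number of real operations, including exponentials and random draws, needed to compute the tables and run one play.

*Proof.* The cost bound follows from Algorithm 1, since $S\le1/\kappa$, $D\le2H/\kappa$, and $\ln A\le1/\kappa$. For large enough $C$, the condition on $N$ gives

$$Rk\le w,\qquad mc/N\le\delta/2,\qquad c^2\ln(2^{R+1}A^H)\le2\delta^2N . \tag{8}$$

Assume (7). Fix $F,\sigma'_F,i,t$ as in Definition 2, and let $i$ use any strategy. Treat $F\cup\{i\}$ as free. Let $\mathbf a=(a^1,\dots,a^H)$ be the actions of $i$ in the actual play, and define

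$$J_h=\mathbb E\,Q(\tau;a^1,\dots,a^h),\qquad 0\le h\le H .$$

*Step 1: the expected utility of $i$ is within $5\delta$ of $J_H$.*

Generate the simulations $z_j(\omega')$ for all possible signals $\omega'$ at once, using one type and one list of random numbers per vehicle. For a compliant vehicle use its actual type and numbers. At the realized signal $\omega$, we then have $z_j=z_j(\omega)$ for every $j\ne i$ that is neither early nor in $F$. Replacing $z_{-i}$ by $z_{-i}(\omega)$ changes the utility by at most $(m+12Lw)c/N\le\delta$, by (4) and (8).

The realized signal depends on the vehicles' random numbers, so we use a bound that is uniform in the signal. By (2) and (8),

$$\mathbb E\max_{\omega',\mathbf a'}\big|u_i((t,\mathbf a'),z_{-i}(\omega'))-\bar u(\omega';\mathbf a')\big|\le\delta .$$

Next fix $\tau$, and let $n_e$ be the number of vehicles with a move whose depth depends on $\ell_e$. By Lemma 1, $n_e\le12Lw$ and $\sum_en_e\le2HN$. Changing $\ell_e$ changes $\bar u(\omega;\mathbf a')$ by at most $n_ec/N$. The squares of these bounds sum to at most $24HL\kappa c^2$. By (2) and (4), the quantity

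$$\max_{\mathbf a'}|\bar u(\omega;\mathbf a')-\bar u(\tau;\mathbf a')|$$

has mean at most $\delta$ for a uniform signal. By Lemma 3, its mean in the actual play is at most $2\delta$. Finally, (7) contributes $\delta$. These errors add up to $5\delta$.

*Step 2: every strategy satisfies $J_h\le J_{h-1}+6\delta$.*

Let $s=s(i,h)$ and $\alpha=(a^1,\dots,a^{h-1})$. Put $s'=s-M$ if $h\ge2$, and $s'=-1$ if $h=1$. Then $\alpha$ is determined by $\mathcal G_{s'}$. Let $\mathbb E'$ denote expectation when the actual play runs through segment $s'$ and all undrawn coordinates are then chosen uniformly. By Lemma 3, $\mathbb E$ and $\mathbb E'$ differ by at most $\delta$ on any $[0,1]$-valued function of $(\alpha,\omega)$.

If $h\ge2$, then $M-1\ge4L$ gives $e(s'+1)\le e(s)-2$. So the offsets drawn through segment $s'$ have index below $e(s)$, and at most $(e(s)-2)L$ digits have been drawn. If $h=1$, nothing has been drawn. In both cases Lemma 2 applies under $\mathbb E'$, conditionally on $\mathcal G_{s'}$.

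Under $\mathbb E'$, the depth $d_s$ is independent of $(\alpha,\tau)$ and has its unconditional law, and the digits after it are uniform. Hence (6) gives

$$\mathbb E'Q(\tau;\alpha)=\mathbb E'\big\langle x_\alpha(\tau_{\le d_s}),Q(\tau_{\le d_s};\alpha,\cdot)\big\rangle=:I_h ,$$

and so $|J_{h-1}-I_h|\le\delta$.

The action $a^h$ is determined by $\mathcal G_s$, at which point the drawn digits are $\tau_{\le d_{s+1}}$. Apply Lemma 3 at $s$, then at $s'$, and then apply Lemma 2:

$$J_h\le\mathbb E\max_aQ(\tau_{\le d_{s+1}};\alpha,a)+\delta\le\mathbb E'\max_aQ(\tau_{\le d_{s+1}};\alpha,a)+2\delta\le I_h+5\delta .$$

*Step 3: the prescribed strategy satisfies $J_h\ge J_{h-1}-3\delta$.*

Now $a^h$ is determined by $\mathcal G_{s-1}$, which includes the private random numbers of $i$. Lemma 3 gives

$$J_h\ge\mathbb E\,Q(\tau_{\le d_s};\alpha,a^h)-\delta .$$

The random number used for this move is independent of $(\alpha,\tau_{\le d_s})$. The expectation on the right therefore equals $\mathbb E\langle x_\alpha(\tau_{\le d_s}),Q(\tau_{\le d_s};\alpha,\cdot)\rangle$, which is at least $I_h-\delta$. Thus $J_h\ge I_h-2\delta\ge J_{h-1}-3\delta$.

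*Step 4: comparison.*

By Lemma 3, $J_0$ is within $\delta$ of $Q(\emptyset;\emptyset)$ under every strategy. Steps 1–3 now bound the gain from any deviation by

$$10\delta+2\delta+9H\delta\le21H\delta=\varepsilon. \qquad\blacksquare$$

**Remark 1.** For fixed $c,\varepsilon,A,H$, the theorem covers both the full leader–follower chain and schedules with a constant number of waves. It permits $m$ proportional to $\sqrt N$. Deviations may use the whole observed history and may try to manipulate the lottery.

## V. Hardness Results

All games in this section have one stage, one type per vehicle, and actions $\pm1$. A solver is *correct* on a class of games if, on each of them, it returns an $(\varepsilon,0)$-equilibrium with probability at least $1/2$.

Both proofs define a random game and a set of *marked* outcomes. Every equilibrium produces a marked outcome with constant probability, while a procedure with few queries almost never does. Since the game is random, it suffices to prove the second claim for deterministic procedures.

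### A. Case I: A Wide Wave

Let $\mathcal Y$ be the set of nonnegative, finitely supported sequences indexed by $1,2,\dots$.

**Lemma 4.** There are a constant $\Gamma$ and a map $G:\mathcal Y\to\mathcal Y$ such that, for all $y,y'$:

1. $\|G(y)\|_1\le1$ and $\|G(y)-G(y')\|_1\le\Gamma\|y-y'\|_\infty$;
2. $\|G(y)-y\|_\infty\ge1/48$;
3. if $y$ vanishes beyond index $k\ge0$, then $G(y)$ vanishes beyond $k+2$.

*Proof.* Let $\gamma(\lambda)$ interpolate linearly between the unit vectors $\gamma(k)=\mathbf e_k$, with $\gamma(\lambda)=\mathbf e_1$ for $\lambda\le1$. The cone $\mathcal C=\{r\gamma(\lambda):r\ge0,\lambda\ge1\}$ consists of the sequences in $\mathcal Y$ supported on two consecutive indices. Put $b=\min\{1,(3-\lambda)_+\}$ and define

$$\Phi(r\gamma(\lambda))=\begin{cases}\mathbf e_1,&r\le1/6,\\(2-6r)\mathbf e_1+(6r-1)b\,\mathbf e_1,&1/6\le r\le1/3,\\(3-6r)b\,\mathbf e_1+(6r-2)\gamma(\lambda-2),&1/3\le r\le1/2,\\\gamma(\lambda+24r-14),&1/2\le r\le2/3,\\\gamma(\lambda+2),&r\ge2/3.\end{cases}$$

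Either $b=0$ or $\gamma(\lambda-2)=\mathbf e_1$, so the values lie in $\mathcal C$. They have norm at most $1$.

The formula is bounded, Lipschitz in $(r,\lambda)$, and constant for $r\le1/6$. Also $r=\|y\|_1$, and $\|\gamma(\lambda)-\gamma(\lambda')\|_1\ge\min\{|\lambda-\lambda'|,1\}$ for $\lambda,\lambda'\ge1$. So if $r>1/6$ and $\|y-y'\|_1\le1/24$, then $|\lambda-\lambda'|\le12\|y-y'\|_1$. Hence $\Phi$ is Lipschitz on $\mathcal C$ in the $\ell_1$ norm.

Moreover, $\|\Phi(y)-y\|_1\ge1/6$ on $\mathcal C$. If $r\ge2/3$, or if $\lambda>2$ and $1/6\le r\le1/2$, the two supports are disjoint. In all other cases $\|\Phi(y)\|_1=1$ and $\|y\|_1\le2/3$.

Define $\Pi(y)_k=(y_k-\max_{|l-k|\ge2}y_l)_+$. This maps $\mathcal Y$ to $\mathcal C$, fixes $\mathcal C$, and does not enlarge supports. It satisfies $\|\Pi(y)-\Pi(y')\|_1\le8\|y-y'\|_\infty$.

Set $G=\Phi\circ\Pi$. Properties 1 and 3 follow at once. Property 2 follows from

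$$1/6\le\|\Phi(\Pi y)-\Pi y\|_1=\|\Pi(Gy)-\Pi y\|_1\le8\|Gy-y\|_\infty. \qquad\blacksquare$$

**Theorem 2.** There is an absolute constant $C_1$ with the following property. Suppose that $\varepsilon\le1/C_1$ and some wave has size $W\ge C_1\max\{1,\varepsilon N/c\}$. Then every solver that is correct on all games satisfying Assumption 1 needs $2^{\Omega(W)}$ queries.

*Proof.* Let $J=1000$, $\theta=1/J$, $n=\lfloor W/J\rfloor$, and $\Lambda=\lfloor e^{\nu n}\rfloor$, where $\nu>0$ is a sufficiently small constant. Draw $v_1,\dots,v_{\Lambda+2}$ independently and uniformly from $\{\pm1\}^n$. With probability $1-o(1)$ as $n\to\infty$, we have $|\langle v_k,v_{k'}\rangle|\le\theta n$ for all $k\ne k'$.

*The game.* Index $nJ$ vehicles of the wave by $(l,j)\in[n]\times[J]$. All other vehicles have constant utility and no influence. Define

$$x_l=\frac1J\sum_ja_{l,j},\qquad y_k(x)=\Big(\frac{\langle v_k,x\rangle}n-\theta\Big)_+,\qquad f(x)=\sum_kG_k(y(x))\,v_k ,$$

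with $y_k=0$ for $k>\Lambda$. Put $b_j=-1+2j/J$. Before scaling, vehicle $(l,j)$ has utility

$$\tfrac12+\tfrac14a_{l,j}\,(f_l(x)-b_j).$$

Each influence is at most $\Gamma/(2nJ)\le\Gamma/W$. Multiply all utilities by $\min\{1,cW/(\Gamma N)\}$, so that Assumption 1 holds. For large $C_1$, accuracy $\varepsilon$ gives accuracy $\theta^2/2$ before scaling. Mark an outcome if $\langle v_k,x\rangle>\theta n/2$ for some $k\in\{\Lambda-1,\Lambda\}$.

*Equilibria produce marked outcomes.* Given the earlier waves, the $nJ$ vehicles play a product distribution. By Markov's inequality, with probability at least $1/2$ its average unscaled regret is at most $\theta^2$. Fix such a distribution, and let $\bar x=\mathbb Ex$.

By (2), $\mathbb E\|y(x)-y(\bar x)\|_\infty\le\sqrt{2\ln(2\Lambda)/(nJ)}$. For small $\nu$ and large $n$, the mean of $f_l(x)$ is therefore within $\theta$ of $f_l(\bar x)$, even with one action fixed. So if $|f_l(\bar x)-b_j|\ge2\theta$, vehicle $(l,j)$ loses at least $\theta/2$ by playing against the sign of $f_l(\bar x)-b_j$. The expected fraction of vehicles making such a mistake is at most $2\theta$.

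For each $l$, at most a $2\theta$ fraction of the thresholds satisfy $|f_l(\bar x)-b_j|<2\theta$. The average over $j$ of the signs of $f_l(\bar x)-b_j$, with ties counted as positive, is within $2\theta$ of $f_l(\bar x)$. Together these give

$$\|\bar x-f(\bar x)\|_1\le10\theta n .$$

Suppose that $y(\bar x)$ vanishes beyond $\Lambda-2$. Then $G(y(\bar x))$ vanishes beyond $\Lambda$. Taking inner products with each $v_k$, $k\le\Lambda$, gives

$$\|y(\bar x)-G(y(\bar x))\|_\infty\le12\theta<1/48,$$

contrary to Lemma 4. Hence $\langle v_k,\bar x\rangle>\theta n$ for some $k\in\{\Lambda-1,\Lambda\}$. By Hoeffding's inequality, the equilibrium outcome is marked with probability at least $1/2-o(1)$.

*Marked outcomes are hard to find.* Consider a procedure with at most $\Lambda/2-2$ queries, and count its output as one more query. Run it with a modified oracle that answers query $q$ after setting $y_k=0$ for all $k>2q$. By Lemma 4, this answer uses only $v_1,\dots,v_{2q+2}$. Thus the vector $x^q$ of query $q$ is independent of every $v_k$ with $k>2q$.

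Except with probability $\Lambda^2e^{-\theta^2n/8}=o(1)$, we have $\langle v_k,x^q\rangle\le\theta n/2$ for all $q$ and all $2q<k\le\Lambda$. In that event the modified and true runs agree, and the output is unmarked. A correct solver would produce a marked outcome with probability at least $1/4-o(1)$. ∎

### B. Case II: Strong Influence or High Accuracy

**Theorem 3.** Let the schedule have width $1$.

(a) For $\varepsilon=1/32$, every solver that is correct on all games with utilities in $[0,1]$ needs $2^{\Omega(\sqrt N)}$ queries.

(b) For $c=1$, sufficiently small $\varepsilon$, and $N\ge1/\varepsilon$, every solver that is correct under Assumption 1 needs $2^{\Omega(1/\sqrt\varepsilon)}$ queries.

*Proof.* Take $M=\lfloor\sqrt N\rfloor$ in (a) and $M=\lfloor1/(20\sqrt\varepsilon)\rfloor$ in (b). Form $M$ consecutive blocks of $n=\lfloor N/M\rfloor\ge M$ vehicles. Any remaining vehicles have constant utility and no influence.

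*The game.* Give each binary string $\pi$ of length less than $M$, called a *node*, an independent uniform secret $g_\pi\in\{\pm1\}^n$. An outcome traces a path from the empty node. If block $b$ is at node $\pi$, let $\chi_b$ be the inner product of its actions with $g_\pi$, divided by $n$. The block *succeeds* and the path moves to $\pi1$ if $\chi_b>1/2$. Otherwise it *fails* and the path moves to $\pi0$.

The empty node has level $0$. A success raises the level by one. A failure lowers it by one unless it is already $0$. A failure at level $l$ is *exposed* if $l=0$, or if the path later has two successes at nodes of level $l-1$. Let $E_b$ indicate that block $b$ has an exposed failure.

A vehicle in block $b$ has utility $1$ if its action equals its coordinate of $g_\pi$, and utility $1-\psi_b$ otherwise. In (a), put $\psi_b=E_b$. In (b), put $\mu_b=\min\{1,4|\chi_b-1/2|\}$ and

$$\psi_b=\frac1{16M}\max\Big\{E_b\min_{b'\le M}\mu_{b'},\ \min\{\mu_1,\dots,\mu_{b-1},1-\mu_b\}\Big\}.$$

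To check the influence in (b), change one action. If the path is unchanged, each $\mu_b$ changes by at most $8/n$. Otherwise, let $b^*$ be the first block whose result changes. Then $\mu_{b^*}\le8/n$ in both outcomes, so the first term of the maximum is at most $8/n$ in both. The same is true of the second term when $b>b^*$. When $b\le b^*$, the node is unchanged and the second term changes by at most $8/n$. Hence every influence is at most $1/(2nM)\le1/N$.

Put $\Delta=\lfloor M/10\rfloor$. Mark an outcome if it has a success at a node of level at least $\Delta$.

*Equilibria produce marked outcomes.* Each vehicle observes the earlier blocks, so it has a strategy that always matches the secret. Its expected loss in equilibrium is therefore at most $\varepsilon$.

An unmarked path stays at levels at most $\Delta$, so it has at least $(M-\Delta)/2$ failures. Between two failures at level $l\ge1$ there is a success at level $l-1$. Thus at most two failures per positive level are unexposed, and at least $(M-\Delta)/2-2\Delta\ge M/4$ are exposed. In a failing block, at least $n/4$ vehicles miss the secret.

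In (a), the average loss of the $nM$ vehicles at an unmarked outcome is therefore at least $1/16=2\varepsilon$.

In (b), take the first block with $\mu_b<1/2$, or any exposed failure if there is no such block. This block has $\psi_b\ge1/(32M)$, and at least $3n/16$ of its vehicles miss the secret. The average loss is at least $3/(512M^2)\ge2\varepsilon$.

In both cases, an equilibrium outcome is marked with probability at least $1/2$.

*Marked outcomes are hard to find.* Use a modified oracle that keeps a set $Z$ of revealed nodes, initially empty. It traces each query's path with $\chi_b=0$ at nodes outside $Z$. It then adds the nodes of the exposed failures to $Z$ and answers using these values of $\chi_b$. Any node of this path still outside $Z$ has $\psi_b=0$, so the answers depend only on secrets in $Z$.

Unrevealed secrets thus remain uniform. The modified path and answer are the true ones unless a previously unrevealed node on that path has true $\chi_b>1/4$. This has probability at most $Me^{-n/32}$ per query.

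For a node $\pi$, let $Z_\pi$ consist of the nodes in $Z$ that equal $\pi$ or begin with $\pi0$. We claim that $|Z_\pi|\ge2^l$ whenever $\pi\in Z$ has level $l$. This is clear for $l=0$. For $l\ge1$, the query that revealed $\pi$ passed through $\pi0$. It then succeeded at two nodes $\pi',\pi''$ of level $l-1$, both already in $Z$. The later node $\pi''$ begins with $\pi'1$. Hence $Z_{\pi'}$ and $Z_{\pi''}$ are disjoint subsets of $Z_\pi$, and the claim follows by induction.

Let $M$ be large. After at most $e^{M/64}$ queries, $|Z|\le Me^{M/64}<2^\Delta$, so no node of level at least $\Delta$ has been revealed. Count the output as one more query. It is marked with probability at most $2Me^{M/64-n/32}=o(1)$, whereas a correct solver achieves at least $1/4$. ∎

**Remark 2.** The proof uses only that each vehicle earns within $\varepsilon$ of what it can guarantee. Theorem 3 therefore also holds for correlated and coarse correlated equilibria of the leader–follower game, even with a mediator.

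### C. Comparison

Table I collects the results. In its first two rows, $c$, $A$, $H$, and a small $\varepsilon$ are fixed, and $N$ is large. Those two rows concern the same class of utilities and differ only in timing.

**Table I. Query cost of an approximate Bayesian Nash equilibrium**

| Width | Influence | Accuracy | Queries |
|---|---|---|---|
| at most $\kappa N$ | $c/N$ | $\varepsilon$ | $O(NK\log NK)$ |
| at least $C_1\varepsilon N/c$ | $c/N$ | $\varepsilon$ | $2^{\Omega(N)}$ |
| $1$ | unrestricted | $1/32$ | $2^{\Omega(\sqrt N)}$ |
| $1$ | $1/N$ | small $\varepsilon\ge1/N$ | $2^{\Omega(1/\sqrt\varepsilon)}$ |

## VI. Conclusion

For large games with independent types and influences $O(1/N)$, at fixed small accuracy and fixed numbers of actions and stages, taking turns lowers the cost of an approximate Bayesian Nash equilibrium from exponential to nearly linear in the number of vehicles. The observed actions supply all the coordination that is needed.

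Three questions remain. For fixed $c$, $A$, and $H$, the critical fraction of simultaneous movers lies between orders $\varepsilon^3$ and $\varepsilon$, and its exact order is unknown. We do not know whether near-optimality at every history can be achieved at a similar cost. Finally, games in which each vehicle interacts strongly with only a few neighbors are covered by neither the solver nor the lower bounds.
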